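# Incomplete Learning in Robust Price Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust price optimization fits a demand model by least squares and maximizes the worst-case revenue over a matrix normal confidence region. Its known guarantee assumes exogenous historical prices, but a retailer that adopts the method will refit it on sales made at the method's own prices. In this paper, we bound what such refitting can gain, for linear demand with normal noise and a compact convex price set. We consider models whose revenue is strictly concave with an interior optimum. For every number of products, every fixed conservativeness parameter $\lambda>0$, and almost every such model, revenue stays bounded away from its optimum with probability one. When the model is drawn from a density and the initial history has $D$ well-dispersed records, we find the limit law, as $D\to\infty$, of the loss left after infinitely many refits. This loss is of order $1/D$, and its limit law does not depend on $\lambda$. The conservativeness guarantee nevertheless remains asymptotically exact whenever the prices settle in the interior and the fitted revenue is strictly concave in the limit.

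## 1 Introduction

Prices are rarely set only once. A retailer estimates demand from its sales records, optimizes its prices, sells at those prices, and adds the new records to its database. Prescriptive price optimization [Ito and Fujimaki, 2016; 2017] supplies the first two steps for many interacting products.

[Yabe *et al.*, 2017] made the optimization step robust to estimation error. They maximize the worst revenue over a matrix normal confidence region of radius $\lambda$. When the historical prices come from a fixed distribution, they show that this worst-case value is conservative with probability tending to $\Phi(\lambda)$, where $\Phi$ is the standard normal distribution function. In their simulations the robust prices earn more than the non-robust ones, but still 5–10% less than the true optimum. They attribute this gap to estimation error.

One might hope that the gap closes as sales accumulate. Once the method is in use, however, its own prices generate the data. Pessimistic decision rules are known to fail with positive probability under such feedback in finite-armed bandits [Banihashem *et al.*, 2023]. That leaves open whether robust pricing usually learns, and how much it loses when it does not.

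This paper answers both questions for linear demand, normal noise, a compact convex price set, and a fixed $\lambda>0$. We consider models whose revenue is strictly concave with an interior optimum. Our contributions are threefold.

First, we prove that failure has probability one. For any number of products and almost every such model, the loss per period stays bounded away from zero, however large the initial history is (Theorem 4).

Second, we compute the permanent loss when the model is drawn from a density and the initial history is long and well dispersed. The infinite stream of later sales adds, asymptotically, only a rank-one term to the information about price effects. It does not improve the order $1/D$ of the loss (Theorem 5).

Third, the guarantee of [Yabe *et al.*, 2017] survives at exactly its nominal level, on the event that the prices settle in the interior with a strictly concave fitted revenue (Proposition 6). On that event, a retailer who checks the promised revenue will see nothing wrong.

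The cause is not simply that a cautious seller stays put. Informally, the robust price at time $t$ differs from the historical mean by about $t^{-1/2}$ times the estimated revenue gradient. This would yield unbounded information if that estimate stayed away from zero. But each sale multiplies the estimate by roughly $1+\zeta/(\lambda\sqrt t)$, with $\zeta$ standard normal, and the product of these factors tends to zero. The main work is to control this effect when information grows at unrelated rates in different directions.

## 2 Problem Settings

### 2.1 Robust Price Optimization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_Q=(x^\top Qx)^{1/2}$.

There are $M\ge1$ products, whose prices lie in a compact convex set $\mathcal X\subset(0,\infty)^M$. With $v(x)=(x^\top,1)^\top$, the sales in period $t$ are

$$y_t=Av(x_t)+\varepsilon_t,\qquad A=(B,a)\in\mathbf R^{M\times(M+1)},$$

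where the $\varepsilon_t$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\succ0$. The expected revenue is $R(x)=x^\top Av(x)$. Let $H=-(B+B^\top)$. We call $A$ *regular* if $H\succ0$ and $x^*=H^{-1}a$ lies in the interior of $\mathcal X$. In that case

$$R(x^*)-R(x)=\tfrac12\nabla R(x)^\top H^{-1}\nabla R(x).\tag{1}$$

Given $t$ records, let $\hat A_t=(\hat B_t,\hat a_t)$ be the least squares estimator, and define $\hat R_t,\hat H_t$ from it. Let $\hat\Sigma_t$ be the average outer product of the residuals, and let $W_t=\sum_{s\le t}v(x_s)v(x_s)^\top$. By [Yabe *et al.*, 2017, Lemma 3], the worst revenue over $\{\hat A_t+\hat\Sigma_t^{1/2}UW_t^{-1/2}:\|U\|_F\le\lambda\}$ is

$$f_t(x)=\hat R_t(x)-\lambda\|x\|_{\hat\Sigma_t}\|v(x)\|_{W_t^{-1}}.$$

### 2.2 Repeated Optimization

Fix $\lambda>0$ and initial prices $x_1,\dots,x_D\in\mathcal X$ with $W_D\succ0$. For $t\ge D$ the retailer sets

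$$x_{t+1}\in\arg\max_{x\in\mathcal X}f_t(x),$$

breaking ties measurably. Let $P_A$ be the law of this process, and let $\mathcal F_t$ be generated by $y_1,\dots,y_t$.

Let $\bar x_t$ be the mean of the first $t$ prices and $S_t=\sum_{s\le t}(x_s-\bar x_t)(x_s-\bar x_t)^\top$. The upper left $M\times M$ block of $W_t^{-1}$ is $S_t^{-1}$, and $\|v(x)\|^2_{W_t^{-1}}=1/t+\|x-\bar x_t\|^2_{S_t^{-1}}$. Define

$$\Delta_t=x_{t+1}-\bar x_t,\qquad u_t=\sqrt t\,\|\Delta_t\|_{S_t^{-1}},\qquad \ell_t=\|v(x_{t+1})\|^2_{W_t^{-1}}=\frac{1+u_t^2}{t}.$$

Then $\bar x_{t+1}=\bar x_t+\Delta_t/(t+1)$ and $S_{t+1}=S_t+\frac t{t+1}\Delta_t\Delta_t^\top$. Hence

$$S_{t+1}\preceq\Big(1+\frac{u_t^2}{t+1}\Big)S_t,\qquad \det S_{t+1}=\Big(1+\frac{u_t^2}{t+1}\Big)\det S_t.\tag{2}$$

Thus $u_t$ measures how much the next price experiments.

## 3 Limits of Repeated Robust Optimization

### 3.1 Matrix Normal Uncertainty under Feedback

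We use the Bayesian embedding of [Sternby, 1977] as a proof device. Let $\mathbf Q$ be the $\sigma$-finite joint measure $dA\,P_A$, where $dA$ is Lebesgue measure. Conditioning $\mathbf Q$ on $y_1,\dots,y_D$ gives a probability measure $\mathbf P$. By Fubini's theorem, an event that is $\mathbf P$-null for every initial history is $P_A$-null for almost every $A$.

**Proposition 1.** *The following hold under $\mathbf P$.*

*(i) Given $\mathcal F_t$, the matrix $A$ is distributed as $\hat A_t+\Sigma^{1/2}UW_t^{-1/2}$, where $U$ has independent standard normal entries.*

*(ii) The vector $\xi_{t+1}=(y_{t+1}-\hat A_tv(x_{t+1}))/\sqrt{1+\ell_t}$ is $\mathcal N(0,\Sigma)$ and independent of $\mathcal F_t$. Moreover,*

$$\hat A_{t+1}=\hat A_t+\frac{\xi_{t+1}v(x_{t+1})^\top W_t^{-1}}{\sqrt{1+\ell_t}},\qquad (t+1)\hat\Sigma_{t+1}=t\hat\Sigma_t+\xi_{t+1}\xi_{t+1}^\top.\tag{3}$$

*(iii) Almost surely $\hat\Sigma_t\to\Sigma$, and $\hat A_t$ and $W_t^{-1}$ have limits $\hat A_\infty$ and $\Omega$. Given $\mathcal F_\infty$, the matrix $A$ is distributed as $\hat A_\infty+\Sigma^{1/2}U\Omega^{1/2}$.*

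*Proof.* Prices are functions of past sales, so the likelihood is that of a fixed design. This gives (i) and the law of $\xi_{t+1}$. Equations (3) are the usual rank-one updates. The martingale $\hat A_t=\mathbf E[A\mid\mathcal F_t]$ converges, $W_t^{-1}$ decreases, and the law of large numbers applies to $\hat\Sigma_t$. The last claim follows from martingale convergence of the conditional characteristic functions. □

Let $\mathcal L=\{x\in\mathcal X:\Omega v(x)=0\}$, and let $\Omega_{11}=\lim S_t^{-1}$.

**Lemma 2.** *Almost surely under $\mathbf P$, we have $R=\hat R_\infty$ on $\mathcal L$, and every limit point of $(x_t)$ lies in $\mathcal L$ and maximizes $\hat R_\infty$ there. In particular, $x_t$ has a limit $x_\infty$ if $\hat H_\infty\succ0$. For any $\mathcal F_\infty$-measurable $z\in\mathcal L$,*

$$\nabla R(z)\mid\mathcal F_\infty\ \sim\ \mathcal N\big(\nabla\hat R_\infty(z),\ \|z\|_\Sigma^2\,\Omega_{11}\big).\tag{4}$$

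*Proof.* With $v=v(x_{t+1})$, the difference $W_t^{-1}-W_{t+1}^{-1}=W_t^{-1}vv^\top W_t^{-1}/(1+\ell_t)$ tends to zero, and $\ell_t$ is bounded. So all limit points lie in the convex set $\mathcal L$. The functions $f_t$ converge uniformly on $\mathcal X$ to a function that equals $\hat R_\infty$ on $\mathcal L$, which gives maximality.

By Proposition 1(iii), $(A-\hat A_\infty)v(x)=0$ on $\mathcal L$. Hence $R=\hat R_\infty$ there, and $\nabla R(z)-\nabla\hat R_\infty(z)=(B-\hat B_\infty)^\top z$, which has the stated law. □

### 3.2 Lower Bounds on Lost Revenue

Let $\mathcal E$ be the event that $\hat H_\infty\succ0$ and $x_t$ converges to an interior point of $\mathcal X$. The next theorem, proved in Section 4, is the core of the paper. On $\mathcal E$, the total information about price effects is finite in every direction.

**Theorem 3.** *Almost surely on $\mathcal E$ under $\mathbf P$, we have $u_t\to0$, the matrices $S_t$ have a finite limit $S_\infty$, and $\nabla\hat R_\infty(x_\infty)=0$.*

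Our first lower bound does not assume $\mathcal E$.

**Theorem 4.** *For every $M\ge1$, $\lambda>0$ and initial design, and for Lebesgue-almost every regular $A$,*

$$P_A\Big(\liminf_{t\to\infty}\,\big(R(x^*)-R(x_t)\big)>0\Big)=1.$$

*In particular, the cumulative loss grows linearly almost surely.*

*Proof.* We show that, under $\mathbf P$, it is a null event that $A$ is regular and $x^*$ is a limit point of $(x_t)$. On this event $x^*\in\mathcal L$.

If $\Omega=0$, then $\hat A_\infty=A$ and $\mathcal L=\mathcal X$, so $x_t\to x^*$ and $\mathcal E$ holds. Theorem 3 gives $\Omega_{11}=S_\infty^{-1}\ne0$, a contradiction.

Suppose $\Omega\neq0$, and let $z$ be the lexicographically least limit point of $(x_t)$. Since $\Omega\succeq0$ and $\Omega v(z)=0$, we have $\Omega_{11}\ne0$. So (4) gives $\nabla R(z)\ne0$ almost surely. But $z$ maximizes $R$ over $\mathcal L$, and $x^*\in\mathcal L$. Hence $z=x^*$ and $\nabla R(z)=0$. □

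The complete absence of experiments is essential. Proposition 1 holds for any pricing rule based on past data. Suppose that the retailer also tries $M+1$ affinely independent prices, each infinitely often but arbitrarily rarely. Then $\Omega=0$, so the maximizers of $f_t$ converge to $x^*$ for almost every regular $A$.

The next theorem, proved in Section 4.5, gives the size of the permanent loss.

**Theorem 5.** *Fix $\lambda>0$. Let $D\to\infty$, with initial designs satisfying $\bar x_D\to\bar x$ and $S_D/D\to\bar S\succ0$. Let $A$ be drawn from a fixed probability density on the regular matrices, and put*

$$S_+=\bar S+(x^*-\bar x)(x^*-\bar x)^\top.$$

*Then the probability of $\mathcal E$ tends to one, and $S_\infty/D\to S_+$ in probability. Moreover, in distribution,*

$$D\big(R(x^*)-R(x_\infty)\big)\ \to\ \tfrac12\|x^*\|_\Sigma^2\;g^\top H^{-1}g,\qquad g\mid A\sim\mathcal N(0,S_+^{-1}).$$

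The very first robust price $x_{D+1}$ already loses only $O_P(1/D)$. This follows from (1), the optimality condition (5) below, and $\hat A_D-A=O_P(D^{-1/2})$. Infinitely many refits therefore improve the loss by at most a constant factor in probability.

### 3.3 Probabilistic Guarantee of Robustness

The limit in [Yabe *et al.*, 2017, Proposition 2] is $1-\frac12P(\chi_1^2\ge\lambda^2)=\Phi(\lambda)$. The same limit holds under feedback, on the event $\mathcal E$.

**Proposition 6.** *For almost every $A$,*

$$\lim_{t\to\infty}P_A\big(\mathcal E\text{ and }f_t(x_{t+1})\le R(x_{t+1})\big)=\Phi(\lambda)P_A(\mathcal E).$$

*Proof.* Let $\bar\varepsilon_t$ be the mean of $\varepsilon_1,\dots,\varepsilon_t$. Least squares gives

$$(\hat A_t-A)v(x_{t+1})=\bar\varepsilon_t+(\hat B_t-B)\Delta_t.$$

On $\mathcal E$, the matrices $\hat B_t$ converge, and Theorem 3 gives $\sqrt t\,\Delta_t\to0$ and $t\ell_t\to1$. Hence, on $\mathcal E$,

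$$\sqrt t\,\big(f_t(x_{t+1})-R(x_{t+1})\big)=x_\infty^\top\sqrt t\,\bar\varepsilon_t-\lambda\|x_\infty\|_\Sigma+o_P(1).$$

The central limit theorem for i.i.d. sums is mixing [Rényi, 1958]: for any fixed random vector $Y$, the pair $(\sqrt t\,\bar\varepsilon_t,Y)$ converges in law to $(N,Y)$, with $N\sim\mathcal N(0,\Sigma)$ independent of $Y$. Take $Y=x_\infty1_{\mathcal E}$. □

## 4 Convergence Analysis

We show that a small $u_t$ is likely to vanish forever (Lemma 9), and that a bounded $u_t$ has a fixed chance of becoming small (Lemma 10). Both facts follow by comparing the price process with explicit sequences (Lemma 8).

### 4.1 Rescaled Optimality Condition

Fix $K\ge1$ and a tolerance $\kappa>0$ that is at most half the least eigenvalue of $\Sigma$. We call a time $t\ge D$ *good* if

$$x_{t+1}\in\operatorname{int}\mathcal X,\qquad K^{-1}I\preceq\hat H_t\preceq KI,\qquad|\Delta_t|\le\kappa,\qquad\|\hat\Sigma_t-\Sigma\|\le\kappa.$$

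This property is $\mathcal F_t$-measurable. On $\mathcal E$ there is an integer $K$ such that, for every $\kappa$, all large times are good. At a good time, with $x=x_{t+1}$ and $b_t=\|x\|_{\hat\Sigma_t}$, the condition $\nabla f_t(x)=0$ reads

$$\nabla\hat R_t(x)=\lambda b_t\frac{S_t^{-1}\Delta_t}{\sqrt{\ell_t}}+\lambda\sqrt{\ell_t}\,\frac{\hat\Sigma_tx}{b_t}.\tag{5}$$

Fix a good time $n$ and an integer $L\ge2$, and consider the block $n\le t\le Ln$. Let $\sigma$ be the first time after $n$ that is not good. In Sections 4.1–4.4, probabilities are taken under $\mathbf P$ given $\mathcal F_n$. Positive constants $c,C$ may depend on $M,\lambda,\Sigma,\mathcal X,K,L$ and a radius $r$ introduced below. They do not depend on $n$, $D$, $\kappa$ or the history, and in particular not on $S_n$.

Choose $G$ with $GG^\top=S_n$ and $G^\top\hat H_nG=\operatorname{diag}(J_1,\dots,J_M)$. Put $b=\|\bar x_n\|_\Sigma$ and

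$$p_i=\frac{b\sqrt n}{b\sqrt n+J_i}\in(0,1),\qquad P=\operatorname{diag}(p_i),\qquad \zeta_{t+1}=\frac{\bar x_n^\top\xi_{t+1}}{b}.$$

The $\zeta_t$ are independent standard normal variables. For any adapted sequence $w=(w_t)_{t\ge n}$ in $\mathbf R^M$, define

$$m_t=\sum_{s=n}^{t-1}\frac{w_s}{s+1},\qquad V_t=I+\frac1n\sum_{s=n}^{t-1}\frac{s}{s+1}w_sw_s^\top,\qquad\rho_t=\Big(\frac nt+w_t^\top V_t^{-1}w_t\Big)^{1/2},$$

$$q_t=\frac{V_t^{-1}w_t}{\sqrt{n+\rho_t^2}},\qquad z_t=\sum_{s=n}^{t-1}q_s\zeta_{s+1},$$

$$\Psi_t(w)=(I-P)(w_t+m_t)+\lambda P\frac{V_t^{-1}w_t}{\rho_t}-Pz_t.$$

From now on, $w$ denotes the actual sequence $w_t=\sqrt n\,G^{-1}\Delta_t$. For a comparison sequence $w^\circ$, we mark the corresponding quantities with $\circ$. For the actual sequence,

$$x_{t+1}-\bar x_n=\frac{G(w_t+m_t)}{\sqrt n},\qquad S_t=GV_tG^\top,\qquad n\ell_t=\rho_t^2.$$

In particular, $u_n=|w_n|$ and $u_t\le\sqrt{t/n}\,|w_t|$.

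We also use the martingales

$$Z_t=(\hat B_t-\hat B_n)G=\sum_{s=n}^{t-1}\xi_{s+1}q_s^\top,\qquad N_t=\sqrt n\,(\hat A_t-\hat A_n)v(\bar x_n),$$

where the expression for $Z_t$ follows from (3). Proposition 1(i) gives $\mathbf E\|Z_t\|_F^2\le M\operatorname{tr}\Sigma$ and $\mathbf E|N_t|^2\le\operatorname{tr}\Sigma$. By Doob's inequality, the variable $\Xi=1+\max_t\|Z_t\|+\max_t|N_t|$ satisfies $\mathbf E\,\Xi^2\le C$.

**Lemma 7.** *For $t<\sigma$ in the block, we have $\Psi_t(w)=\psi+e_t+PG^\top h_t$, where $\psi$ does not depend on $t$, and*

$$|e_t|\le C\kappa\big(\|Z_t\|+\min(|w_t|,1)\big),$$

$$|h_t|\le Cn^{-1/2}\big(|N_t|+(1+\|Z_t\|)(1+|w_t|+|m_t|)\big).$$

*The norm $\nu_i$ of the $i$th row of $PG^\top$ satisfies*

$$\nu_i\le Cn^{1/4},\qquad\nu_i|w_{t,i}|\le C\kappa\sqrt n.\tag{6}$$

*Proof.* With $x=x_{t+1}$, we have

$$\nabla\hat R_t(x)=\nabla\hat R_n(\bar x_n)-\hat H_n(x-\bar x_n)+(\hat A_t-\hat A_n)v(x)+(\hat B_t-\hat B_n)^\top x.$$

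Substitute this into (5) and multiply by $PG^\top/b$. Since $P\operatorname{diag}(J_i)/(b\sqrt n)=I-P$ and $Z_t^\top\bar x_n=bz_t$, the identity holds with $\psi=PG^\top\nabla\hat R_n(\bar x_n)/b$ and

$$e_t=\frac{PZ_t^\top(x-\bar x_n)}b-\lambda\Big(\frac{b_t}b-1\Big)P\frac{V_t^{-1}w_t}{\rho_t},$$

$$bh_t=\frac{N_t+Z_t(w_t+m_t)}{\sqrt n}-\frac{\lambda\rho_t\hat\Sigma_tx}{\sqrt n\,b_t}.$$

For $t<\sigma$ we have $|x-\bar x_n|\le\kappa(1+\log L)$, and so $|b_t-b|\le C\kappa$. Also $|V_t^{-1}w_t|/\rho_t\le\min(1,\sqrt L|w_t|)$ and $\rho_t\le1+|w_t|$. These facts give the bounds on $e_t$ and $h_t$.

Finally, $\nu_i\le p_i\sqrt{KJ_i}\le Cn^{1/4}$ and $\sum_iJ_iw_{t,i}^2=n\Delta_t^\top\hat H_n\Delta_t\le nK\kappa^2$. This gives (6). □

### 4.2 Comparison with Approximate Solutions

For any vectors $\omega,\omega'$,

$$\omega^\top\omega'\le\sum_i\big|(1-p_i)\omega_i+p_i\omega_i'\big|\,\big(|\omega_i|+|\omega_i'|\big).\tag{7}$$

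Indeed, if $\omega_i\omega_i'>0$, the first factor is at least $\min(|\omega_i|,|\omega'_i|)$. This inequality makes our estimates uniform in $P$.

**Lemma 8.** *Fix $r\ge1$ and $T\le Ln$, and let $w^\circ$ be adapted with $w_n^\circ=w_n$. Let $\tau$ be the first $t\ge n$ with $t\ge\sigma$, $|w^\circ_t|>r$, or $t>T$. Write $\|Y\|_*=(\mathbf E\max_{n\le t<\tau}|Y_t|^2)^{1/2}$. If $\kappa$ is below a suitable constant, then $d_t=\min(|w_t-w_t^\circ|,1)$ satisfies*

$$\|d\|_*\le C\big(\|\Psi(w^\circ)-\Psi_n(w^\circ)\|_*+\kappa\|w^\circ\|_*+n^{-1/4}\big).$$

*Proof.* Let $\tau'$ be the first time with $d_t=1$. Consider $t<\tau$ with $t\le\tau'$. Then $|w_s|\le r+1$ for all $s<t$. Hence $m_t$ and $V_t$ are bounded, and

$$|m_t-m_t^\circ|+\|V_t-V_t^\circ\|\le\frac Cn\sum_{s<t}d_s.$$

Let $\alpha(y)$ be the gradient of the convex function $\lambda(n/t+y^\top V_t^{-1}y)^{1/2}$. This gradient is bounded and Lipschitz, and the Hessian is at least $cI$ on $|y|\le r+1$. So $\omega=w_t-w_t^\circ$ and $\omega'=\alpha(w_t)-\alpha(w_t^\circ)$ satisfy

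$$\omega^\top\omega'\ge c|\omega|d_t,\qquad|\omega'|\le Cd_t.$$

Apply Lemma 7 at times $t$ and $n$, and use $\Psi_n(w)=\Psi_n(w^\circ)$. We obtain

$$(I-P)\omega+P\omega'=k+PG^\top h_t$$

for a vector $k$ with $|k|\le CY_t$, where

$$Y_t=|\Psi_t(w^\circ)-\Psi_n(w^\circ)|+|z_t-z_t^\circ|+\frac1n\sum_{s<t}d_s+\kappa\big(\|Z_t\|+|w_t^\circ|+|w_n^\circ|+d_t\big)+n^{-1/4}\Xi.$$

Inequality (7) now gives

$$c|\omega|d_t\le CY_t|\omega|+|h_t|\sum_i\nu_i\big(|\omega_i|+|\omega_i'|\big).\tag{8}$$

Here $|h_t|\le Cn^{-1/2}\big(|N_t|+(1+\|Z_t\|)(1+|\omega|)\big)$. By (6), the sum in (8) is at most $Cn^{1/4}|\omega|$, and it is also at most $C(\kappa\sqrt n+n^{1/4})$.

Use the first bound for the $N_t$ term, and for both terms when $|\omega|<1$. Use the second bound for the remaining term when $|\omega|\ge1$, in which case $d_t=1$. In either case the last term of (8) is at most

$$C|\omega|\big(n^{-1/4}\Xi+\kappa\|Z_t\|+\kappa d_t\big).$$

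Hence $d_t\le CY_t$. For small $\kappa$, the term $\kappa d_t$ in $Y_t$ can be moved to the left side.

Let $\bar d_t$ be the maximum of $d_s$ over $s\le\min(t,\tau-1,\tau')$. For $s<\min(\tau,\tau')$,

$$|q_s-q_s^\circ|\le\frac{C\bar d_s}{\sqrt n},\qquad|q_s|\le\frac{C(|w_s^\circ|+\bar d_s)}{\sqrt n}.$$

Apply Doob's inequality to $z-z^\circ$ and $Z$, both stopped at $\min(\tau,\tau')$. With $\Theta$ denoting the bracket in the statement of the lemma, we get

$$\mathbf E\,\bar d_t^{\,2}\le C\Theta^2+\frac Cn\sum_{s=n}^{t-1}\mathbf E\,\bar d_s^{\,2}.$$

Gronwall's inequality gives $\mathbf E\,\bar d_T^{\,2}\le C\Theta^2$. Since $d_t\le1$, we have $\bar d_T=\max_{t<\tau}d_t$. □

### 4.3 Small Experiments Die Out

**Lemma 9.** *For each $K$ there is $\kappa_1>0$ with the following property. For every $\eta>0$ there are $\delta>0$ and $n_1$ such that, if $\kappa\le\kappa_1$, $n\ge n_1$ is good, and $u_n\le\delta$, then with probability at least $1-\eta$ either $\sigma<\infty$ or*

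$$u_t\to0\quad\text{and}\quad\sum_{t\ge n}u_t^2/t\le\eta.$$

*Proof.* We compare $w$ with the solution of the linearized equation. Put $k_{t,i}=1-p_i+\lambda p_i\sqrt{t/n}$. Define $w^\circ_n=w_n$ and

$$k_{t+1,i}\,w^\circ_{t+1,i}=\Big(k_{t,i}-\frac{1-p_i}{t+1}+\frac{p_i\zeta_{t+1}}{\sqrt n}\Big)w^\circ_{t,i}.$$

Let $\tilde u_t=\sqrt{t/n}\,w_t^\circ$ and $\theta=\lambda p_i\sqrt{t/n}/k_{t,i}\in[0,1]$. Then $\tilde u_{t+1,i}$ equals $\tilde u_{t,i}$ multiplied by

$$\Big(1-\frac{1-\theta}{t+1}+\frac{\theta\zeta_{t+1}}{\lambda\sqrt t}\Big)\Big/\Big(\theta+(1-\theta)\sqrt{\tfrac t{t+1}}\Big).$$

By Taylor expansion, uniformly in $\theta$, the square root of the absolute value of this factor has mean

$$1-\frac{1-\theta}{4t}-\frac{\theta^2}{8\lambda^2t}+O(t^{-3/2}).$$

For large $t$ this is at most $1-\gamma/t$, where $\gamma>0$ depends only on $\lambda$. Fix an integer $L\ge4^8$ with $ML^{-\gamma}\le1/4$. Summing over coordinates gives

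$$\mathbf E|\tilde u_{Ln}|^{1/2}\le\tfrac14u_n^{1/2}.\tag{9}$$

Each $w^\circ_{t,i}$ is the product of $w_{n,i}$, a deterministic factor in $[0,1]$, and a martingale $\prod_s(1+O(n^{-1/2})\zeta_{s+1})$. Doob's inequality gives $\mathbf E\max_t|w^\circ_t|^6\le Cu_n^6$ on the block.

By construction,

$$(I-P)(w_t^\circ+m^\circ_t)+\lambda\sqrt{t/n}\,Pw_t^\circ-\frac P{\sqrt n}\sum_{s=n}^{t-1}w_s^\circ\zeta_{s+1}$$

does not depend on $t$. Take $r=1$ and $T=Ln$, and let $\bar w_t=\max_{s\le t}|w_s^\circ|$. For $t<\tau$,

$$(V_t^\circ)^{-1}w_t^\circ/\rho_t^\circ=\sqrt{t/n}\,w_t^\circ+O(\bar w_t^3),\qquad\sqrt n\,q_t^\circ=w_t^\circ+O(\bar w_t^3+\bar w_t/n).$$

Hence $\|\Psi(w^\circ)-\Psi_n(w^\circ)\|_*\le C(u_n^3+u_n/n)$. For $u_n\le1$, Lemma 8 yields

$$\|d\|_*\le C\big(u_n^3+\kappa u_n+n^{-1/4}\big).$$

Let $\hat u_t=\min(u_t,1)$ for $t<\sigma$, and $\hat u_t=0$ otherwise. On the block,

$$\hat u_t\le|\tilde u_t|+\sqrt L\max_{s<\tau}d_s+1\{\bar w_{Ln}>1\}.$$

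Take square roots and use (9). There are $\delta_1\in(0,1)$ and $\kappa_1>0$ such that, for $u_n\le\delta_1$, $\kappa\le\kappa_1$ and large $n$,

$$\mathbf E\,\hat u_{Ln}^{1/2}\le\tfrac12u_n^{1/2}+Cn^{-1/8},\qquad\mathbf E\max_{n\le t\le Ln}\hat u_t^{1/2}\le C\big(u_n^{1/2}+n^{-1/8}\big).\tag{10}$$

We iterate (10) along the times $t_j=L^jn$, choosing new block coordinates at each step. Let $\mathcal A_j$ be the event that $\hat u_{t_i}\le\delta_1$ for all $i<j$, and put $a_j=\mathbf E[\hat u_{t_j}^{1/2};\mathcal A_j]$. On $\mathcal A_{j+1}$, either $\hat u$ vanishes from time $t_j$ on, or (10) applies at $t_j$. Therefore

$$a_{j+1}\le a_j/2+C4^{-j}n^{-1/8},$$

and so $\sum_ja_j\le C(u_n^{1/2}+n^{-1/8})$.

The event $\mathcal A=\bigcap_j\mathcal A_j$ fails with probability at most $\delta_1^{-1/2}\sum_ja_j$. The second bound in (10) also gives

$$\mathbf E\Big[\sum_j\max_{t_j\le t\le t_{j+1}}\hat u_t^{1/2};\ \mathcal A\Big]\le C\big(u_n^{1/2}+n^{-1/8}\big).$$

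For small $\delta$ and large $n_1$, Markov's inequality makes this sum as small as desired, with probability at least $1-\eta$. If the sum is below one and $\sigma=\infty$, then $\hat u_t=u_t\to0$. The sum of $1/t$ over each block is at most $1+\log L$, which gives the remaining claim. □

### 4.4 Bounded Experiments Can Shrink

**Lemma 10.** *For each $K$ and $\delta>0$ there are $\mu,\kappa_2>0$ and $n_2$ with the following property. Suppose that $\kappa\le\kappa_2$, $n\ge n_2$ is good, and $\delta^2\le u_n^2\le M+1$. Put $T=n+\lceil\mu n\rceil$. Then with probability at least $1/10$, either $\sigma\le T$ or*

$$u_T^2\le u_n^2-\delta^2\mu/4.$$

*Proof.* Take $L=2$, $r=\sqrt{M+1}+1$, $\mu\le1/2$ and $n\ge1/\mu$. The constants $c,C$ below do not depend on $\mu$ or $\delta$.

Write $y=w_n$, and let $\Gamma$ be the Hessian of $\lambda(1+|\cdot|^2)^{1/2}$ at $y$, so that $cI\preceq\Gamma\preceq\lambda I$. Define $\varphi$ by

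$$(I-P+P\Gamma)\varphi=Py.$$

Applying (7) to $\varphi$ and $\Gamma\varphi$ gives $|\varphi|\le C|Py|$. Also $\varphi=(P^{-1}-I+\Gamma)^{-1}y$, and $P^{-1}-I+\Gamma\preceq(1+\lambda)P^{-1}$. Hence

$$y^\top\varphi\ge\frac{y^\top Py}{1+\lambda}\ge\frac{|Py|^2}{1+\lambda}.\tag{11}$$

Let $\beta_t=n^{-1/2}\sum_{s=n}^{t-1}\zeta_{s+1}$ and $\bar\beta_t=\max_{s\le t}|\beta_s|$, so that $\mathbf E\bar\beta_T^4\le C\mu^2$. We use the comparison sequence

$$w_t^\circ=w_t'+\beta_t\varphi,\qquad w_t'=\frac nt\,y.$$

The sequence $w'$ corresponds to keeping the price constant. Marking its quantities with a prime, we have

$$w'_t+m'_t=y,\qquad V_t'=I+(1-n/t)\,yy^\top.$$

So $(V_t')^{-1}w_t'/\rho_t'$ and $\sqrt n\,q_t'$ are deterministic scalar multiples of $y$. The scalars are $1/\rho_n+O(\mu)$ and $1+O(\mu)$, respectively. It follows that

$$\|\Psi(w')-\Psi_n(w')+\beta Py\|_*\le C\mu|Py|.$$

Next we compare $w^\circ$ with $w'$ for $t<\tau$. The differences $m_t^\circ-m_t'$ and $V_t^\circ-V_t'$ are $O(\mu\bar\beta_t|\varphi|)$. By Taylor expansion,

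$$\lambda\frac{(V_t^\circ)^{-1}w_t^\circ}{\rho^\circ_t}-\lambda\frac{(V_t')^{-1}w_t'}{\rho_t'}=\beta_t\Gamma\varphi+O\big(\mu\bar\beta_t|\varphi|+\bar\beta_t^2|\varphi|^2\big).$$

Also $|q_t^\circ-q_t'|\le C\bar\beta_t|\varphi|/\sqrt n$, so Doob's inequality gives $\|z^\circ-z'\|_*\le C\mu|\varphi|$. Therefore

$$\|\Psi(w^\circ)-\Psi(w')-\beta(I-P+P\Gamma)\varphi\|_*\le C\mu|Py|.$$

The terms in $\beta$ cancel by the choice of $\varphi$, and $\Psi_n(w')=\Psi_n(w^\circ)$. Lemma 8 now gives

$$\|d\|_*\le C\big(\mu|Py|+\kappa+n^{-1/4}\big).$$

Let $\mu'=(T-n)/n\in[\mu,2\mu]$, which is the variance of $\beta_T$. Consider three events:

- $-2\sqrt{\mu'}\le\beta_T\le-\sqrt{\mu'}$, which has probability greater than $0.13$;
- $\bar\beta_T|\varphi|\le1$, which has probability at least $0.99$ for small $\mu$;
- $\max_{t<\tau}d_t\le10\|d\|_*$, which has probability at least $0.99$.

All three hold with probability at least $1/10$. Suppose that they hold and that $\sigma>T$. Then $\tau>T$, and $d_T<1$ if $\mu$ and $\kappa$ are small and $n$ is large. Using (11), we obtain

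$$\begin{aligned}u_T^2&\le(1+\mu')|w_T^\circ|^2+Cd_T\\&=\frac{|y|^2}{1+\mu'}+2\beta_T\,y^\top\varphi+(1+\mu')\beta_T^2|\varphi|^2+Cd_T\\&\le u_n^2-\frac{\delta^2\mu}2-c\sqrt\mu\,|Py|^2+C\mu|Py|+C(\kappa+n^{-1/4}).\end{aligned}$$

Whatever the value of $|Py|$, the two terms containing it sum to at most $C\mu^{3/2}$. Choose $\mu$ small in terms of $\delta$, and then $\kappa_2$ small and $n_2$ large. □

### 4.5 Proofs of the Theorems

*Proof of Theorem 3.* Fix an integer $K$. Take $\delta$ from Lemma 9 with $\eta=1/2$, take $\mu$ from Lemma 10, and put $\kappa=\min(\kappa_1,\kappa_2)$. For $n_0\ge\max(D,n_1,n_2)$, let $\mathcal B$ be the event that all $t\ge n_0$ are good but the following fails:

$$u_t\to0\quad\text{and}\quad\sum_tu_t^2/t<\infty.\tag{12}$$

Suppose that $n\ge n_0$ is good and $u_n^2\le M+1$. Apply Lemma 10 at most $k=\lceil4(M+1)/(\delta^2\mu)\rceil$ times, until $u_t\le\delta$, and then apply Lemma 9. This gives

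$$\mathbf P(\mathcal B\mid\mathcal F_n)\le1-10^{-k}/2.$$

The bound is trivial if $n$ is not good.

On every path, $u_n^2\le M+1$ for infinitely many $n$. Otherwise (2) would give $\det S_t\ge ct^{M+1}$ for a path-dependent $c>0$, whereas $\det S_t=O(t^M)$ because $\mathcal X$ is bounded. Lévy's zero–one law states that $\mathbf P(\mathcal B\mid\mathcal F_n)\to1_{\mathcal B}$ almost surely. Hence $\mathbf P(\mathcal B)=0$.

A countable union over $K$ and $n_0$ shows that (12) holds almost surely on $\mathcal E$. By (2), $S_\infty$ is finite. Finally, $\ell_t\to0$ and $|S_t^{-1}\Delta_t|/\sqrt{\ell_t}\le\|S_D^{-1/2}\|u_t\to0$. So (5) gives $\nabla\hat R_\infty(x_\infty)=0$. □

*Proof of Theorem 5.* Let $\pi$ be the density of $A$. The law of the process has density $\pi(A)$ with respect to $\mathbf Q$. The error $\hat A_D-A$ depends only on the initial noise and tends to zero in probability. Since translation is continuous in $L^1$, replacing $\pi(A)$ by $\pi(\hat A_D)$ changes the law by $o(1)$ in total variation.

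Under the new law, $\hat A_D$ has density $\pi$, the matrix $\hat\Sigma_D$ is independent of it and tends to $\Sigma$ in probability, and the conditional law given $\mathcal F_D$ is $\mathbf P$. It therefore suffices to work under $\mathbf P$, with $\hat A_D=A_0$ a fixed regular matrix and $\hat\Sigma_D\to\Sigma$. Let $x_0^*$ be the optimum for $A_0$, and put $d=x_0^*-\bar x$. All limits below are in probability.

We have $W_D^{-1}\to0$. Proposition 1, Doob's inequality and the strong law of large numbers give

$$A\to A_0,\qquad\sup_{t\ge D}\|\hat A_t-A_0\|\to0,\qquad\sup_{t\ge D}\|\hat\Sigma_t-\Sigma\|\to0.$$

Thus $f_t$ approaches the revenue of $A_0$, uniformly on $\mathcal X$ and over $t\ge D$. It follows that $\sup_{t>D}|x_t-x_0^*|\to0$. By Lemma 2, $\mathbf P(\mathcal E)\to1$.

For a fixed integer $\Lambda\ge2$ and $n=\Lambda D$, direct calculation gives

$$\frac{S_n}D\to\bar S+\Big(1-\frac1\Lambda\Big)dd^\top,\qquad\sup_{t\ge n}|\Delta_t|\le\frac{|d|}\Lambda+o_P(1),\qquad u_n^2\le\frac{\|d\|^2_{\bar S^{-1}}}\Lambda+o_P(1).$$

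Choose $K$ according to $A_0$, put $\kappa=\kappa_1$, and fix $\eta>0$. For every sufficiently large $\Lambda$, with probability tending to one, all $t\ge n$ are good and $u_n\le\delta$. By Lemma 9 and (2),

$$S_n\preceq S_\infty\preceq e^\eta S_n$$

with probability at least $1-\eta-o(1)$. Since $\eta$ can be arbitrarily small and $\Lambda$ arbitrarily large, $S_\infty/D\to\bar S+dd^\top$.

On $\mathcal E$, Theorem 3 and (4) show that, given $\mathcal F_\infty$,

$$\sqrt D\,\nabla R(x_\infty)\sim\mathcal N\big(0,\ \|x_\infty\|_\Sigma^2\,DS_\infty^{-1}\big).$$

The stated limit law follows from (1) and Slutsky's theorem. □

## 5 Related Work

Incomplete learning in pricing goes back to [Rothschild, 1974]. That limiting actions are optimal for possibly mistaken limiting beliefs is a theme of [Easley and Kiefer, 1988], and Lemma 2 is in that spirit. For non-robust iterated least squares, [Lai and Robbins, 1982; den Boer and Zwart, 2014; Keskin and Zeevi, 2018] proved failure with positive probability for one-dimensional decisions. [Slivkins *et al.*, 2025] characterize failure of the greedy rule for finite reward structures, again with positive probability.

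The closest result on pessimistic rules that we know is [Banihashem *et al.*, 2023, Theorem 3.12]. It bounds from below the failure probability of agents who use lower confidence bounds in a two-armed Bernoulli bandit. Theorem 4 concerns continuous prices for any number of products, and its failure probability is one. [Yanç, 2026] observes, in a different robust pricing model, that a larger ambiguity penalty can reduce the information collected.

On the positive side, forced price dispersion achieves regret of order $\sqrt T$ up to logarithmic factors [Keskin and Zeevi, 2014], and demand covariates can replace it [Qiang and Bayati, 2016]. [Bu *et al.*, 2022] give conditions under which offline data make non-robust myopic pricing perform well for one product over a finite horizon. Theorem 5 describes what remains of that benefit for robust pricing over an infinite horizon.

Several of our tools are standard. The Bayesian embedding is due to [Sternby, 1977]. Fractional moments are a classical test of stochastic stability [Khasminskii, 2012]. Combining attainability with local stability is familiar from stochastic approximation [Benaïm, 1999]. Bounds on $(I-P+P\Gamma)^{-1}$ that are uniform in $P$ appear in work on complementarity problems [Chen and Xiang, 2006].

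## 6 Summary

This paper has shown a limit on improving robust price optimization by refitting it on its own sales. With linear demand, normal noise, a compact convex price set and any fixed $\lambda>0$, the method almost surely fails to find the optimal price for almost every regular model. For a model drawn from a density and a long, well-dispersed initial history, the permanent loss is of order $1/D$, with an explicit limit law. On the event $\mathcal E$, the revenue guarantee stays asymptotically exact. We have not treated finite price grids, nonlinear features, a time-varying $\lambda$, or the exceptional null set of models.

## References

[Banihashem *et al.*, 2023] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

[Benaïm, 1999] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

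[Bu *et al.*, 2022] J. Bu, D. Simchi-Levi, and Y. Xu. Online pricing with offline data: Phase transition and inverse square law. *Management Science*, 68(12), 2022.

[Chen and Xiang, 2006] X. Chen and S. Xiang. Computation of error bounds for P-matrix linear complementarity problems. *Mathematical Programming*, 106(3), 2006.

[den Boer and Zwart, 2014] A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3), 2014.

[Easley and Kiefer, 1988] D. Easley and N. M. Kiefer. Controlling a stochastic process with unknown parameters. *Econometrica*, 56(5), 1988.

[Ito and Fujimaki, 2016] S. Ito and R. Fujimaki. Large-scale price optimization via network flow. In *NIPS*, 2016.

[Ito and Fujimaki, 2017] S. Ito and R. Fujimaki. Optimization beyond prediction: Prescriptive price optimization. In *KDD*, 2017.

[Keskin and Zeevi, 2014] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5), 2014.

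[Keskin and Zeevi, 2018] N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4), 2018.

[Khasminskii, 2012] R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, second edition, 2012.

[Lai and Robbins, 1982] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3(1), 1982.

[Qiang and Bayati, 2016] S. Qiang and M. Bayati. Dynamic pricing with demand covariates. arXiv:1604.07463, 2016.

[Rényi, 1958] A. Rényi. On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae*, 9, 1958.

[Rothschild, 1974] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2), 1974.

[Slivkins *et al.*, 2025] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

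[Sternby, 1977] J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 22(3), 1977.

[Yabe *et al.*, 2017] A. Yabe, S. Ito, and R. Fujimaki. Robust quadratic programming for price optimization. In *IJCAI*, 2017.

[Yanç, 2026] H. Yanç. The price of relearning: Ambiguity provenance in dynamic decisions. arXiv:2608.16255, 2026.
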